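# How far Quantum Advice can improve Social Welfare with One-Bit Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groisman, Mc Gettrick, Mhalla and Pawłowski [7] studied games in which each player answers one bit and, if the group wins, is paid $v_0$ or $v_1$ according to that bit. They showed that $O(\log\frac1\epsilon)$ players suffice to push the classical social welfare below $\epsilon$ times the quantum one. We find the optimal number of players for every fixed $0<v_0<v_1$, taking the classical benchmark to be the best correlated equilibrium. When the number of types is unrestricted, it is $(1+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$: the largest ratio on $n$ players is $n!\,e^{O(n)}$, and this order is reached with only three entangled qubits. When the number of types is bounded, $\Theta(\log\frac1\epsilon)$ players are necessary and sufficient.

## 1 Introduction

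In a game of incomplete information, the equilibria available to the players depend on the *advice* they can receive. Correlated random variables give the correlated equilibria [3], and a shared quantum state gives the larger class of quantum equilibria [2]. The two classes can be compared through their best *social welfare*, the average utility of the players. We write $CSW$ and $QSW$ for the classical and the quantum optimum.

Pappa et al. [14] exhibited a quantum advantage in a game with conflicting interests, and Auletta et al. [2] asked how large the advantage can be. With long answers it is unbounded even for two players with a common payoff [4]. Groisman et al. [7] obtained an unbounded advantage with one-bit answers and fixed utilities $0,v_0,v_1$. They let several groups of five players play a graph game in parallel, which gives a ratio $QSW/CSW$ of order $(6/5)^{n/5}$ on $n$ players. Abbott, Mhalla and Pocreau [1] later improved the quantum welfare of particular small games with these payoffs. Wang, Scarpa and Winter [18] showed that in other games even separable states give an advantage.

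The construction of [7] raises two questions.

1. Can the same separation be obtained with fewer players? Making the game harder to win classically saves at most a constant factor in their number, since random answers win a winnable question with probability at least $2^{-n}$. Any further gain must come from incentives.
2. How much can incentives contribute? It is not even clear that the ratio is bounded for fixed $n$, $v_0$ and $v_1$ when the players may have many types.

We answer both. Fix $0<v_0<v_1$ and put $\rho=v_1/v_0$. Let $R(n,m)$ be the supremum of $QSW/CSW$ over games with these payoffs, $n$ players, one-bit answers and at most $m$ types per player. We prove that, for $n\ge4$ and $m\ge2$,

$$R(n,m)^{1/n}=\Theta(\min\{n,m\}),$$

with constants depending only on $\rho$. Up to factors polynomial in $n$, the bounds are as follows.

| Types per player | Achieved | Never exceeded |
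|---|---|---|
| fixed $m\ge2$ | $(m\rho-m+1)^n$ | $(m\rho+2m)^n$ |
| any $m\ge n^2$ | $n!\,(\rho-1)^n$ | $n!\,(\rho+1)^n$ |

For $v_0=v_1$ the ratio is at most $2^n$, so an arbitrarily small fixed conflict of interest changes the growth from exponential to factorial. For binary types and the values $v_0=2/3$, $v_1=1$ used in [7], we obtain about $2^n$ in place of about $1.04^n$, and we show that no game exceeds $\frac32\cdot7^n$.

Our games rely on the notion of *involvement* used in [7]: a player whose answer is ignored in a round is still paid. They are easy to win, as obedient classical players succeed with probability at least $3/4$. However, this modest loss makes one type of player prefer to free-ride, then a second type, and so on. The unravelling is in the tradition of Rubinstein's electronic mail game [15] and of the contagion arguments in [9, 13].

The upper bounds must produce a good correlated equilibrium in an arbitrary game. We start from the linear programming dual and its reading as a family of Markov chains, which go back to [8, 11, 12]. The idea of limiting contagion by maximising a potential comes from the theory of robust equilibria [9, 13, 17]. Our games need not have a potential or be supermodular, so we build a potential from the dual solution. Earlier bounds on the best equilibrium of Bayesian games treat potential games [16] and submodular welfare [6].

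Section 2 fixes the definitions. Section 3 introduces the cascade games and analyses their equilibria, and Section 4 chooses their parameters. Section 5 proves the upper bounds and deduces the optimal number of players.

## 2 Non-collaborative games

A game on $n$ players is given by a probability distribution on a finite set of questions. Each question specifies a type $t_i\in T_i$ for each player and a set of winning answers in $\{0,1\}^n$. Player $i$ sees only $t_i$ and answers a bit $s_i$. Their utility is $v_{s_i}$ if $s=(s_1,\dots,s_n)$ wins, and $0$ otherwise. We assume that some question of positive probability can be won.

As in [7, Sec. 4.4], two questions may have the same types and different winning sets. Section 4.3 shows how to avoid this.

A pure strategy of player $i$ is a function $f_i\in F_i=\{0,1\}^{T_i}$. Let $U_i(f)$ be the expected utility of player $i$ under the profile $f$. A distribution $\mu$ on profiles is a *correlated equilibrium* if

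$$\sum_{f_{-i}}\mu(f_i,f_{-i})\,\big(U_i(g,f_{-i})-U_i(f_i,f_{-i})\big)\le0\qquad\text{for all } i \text{ and } f_i,g\in F_i. \tag{1}$$

In a *quantum equilibrium* the players share a state, each measures their part in a way that depends on their type, and nobody gains by using different measurements [2]. The quantities $CSW$ and $QSW$ are the suprema of the average expected utility over these two classes.

The only non-local ingredient we need is the GHZ–Mermin game [10], written as the graph game of the triangle $C_3$.

| Types | Required value of $s_1\oplus s_2\oplus s_3$ |
|---|---|
| $100,\ 010,\ 001$ | $0$ |
| $111$ | $1$ |

The four questions are equally likely. The graph state $|C_3\rangle$ is stabilised by $XZZ$, $ZXZ$, $ZZX$ and $-XXX$. The players therefore always win by measuring $X$ on type 1 and $Z$ on type 0. For a pure classical strategy the four parity equations add up to $0=1$, so it wins with probability at most $3/4$.

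## 3 Defining cascade games

Put $\delta=\rho-1>0$. The *cascade game* $G(k,m,h)$ has parameters $k\ge1$, $m\ge2$ and $0<h<1$. It is played by $k$ *workers* with types in $\{1,\dots,m\}$ and three *testers* with binary types.

For $1\le\tau\le m$ define

$$\gamma_\tau=(1-h)^{\tau-1},\qquad c_\tau=\gamma_\tau-\gamma_{\tau+1},\qquad \beta_\tau=\delta\,c_\tau/\gamma_\tau,$$

with the convention $\gamma_{m+1}=0$. Then $\sum_{\tau\ge a}c_\tau=\gamma_a$. Also $\beta_\tau=\delta h$ for $\tau<m$, and $\beta_m=\delta$.

An *assignment* $\sigma$ is a function from a set $I(\sigma)$ of workers, possibly empty, to $\{1,\dots,m\}$. We write $|\sigma|=|I(\sigma)|$ and $\beta(\sigma)=\prod_{i\in I(\sigma)}\beta_{\sigma(i)}$. The notation $\sigma\le\tau$ means that no value of $\sigma$ exceeds $\tau$.

The game proceeds as follows.

- Nature draws a pair $(\tau,\sigma)$ with $\sigma\le\tau$, with probability $c_\tau\beta(\sigma)/D$. The normalising constant is
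$$D=\sum_{\tau=1}^m c_\tau\,(1+\beta_1+\dots+\beta_\tau)^k. \tag{2}$$
- A worker $i\in I(\sigma)$ is involved and receives type $\sigma(i)$. Every other worker is not involved and receives type $\tau$.
- The testers are all involved with probability $p_{|\sigma|}$, where $p_j=1-\frac{k-j}{k\rho}$. Otherwise none of them is.
- Independently of all this, the testers receive a uniform question of the triangle game.
- The players win if every involved worker answers 0 and, in case the testers are involved, their answers have the required parity.

Note that $1-1/\rho=p_0<p_1<\dots<p_k=1$.

The weights are chosen to satisfy one identity. Fix a worker $i$ and a type $a$, and let $\Sigma_{i,a}$ be the set of assignments $\sigma\le a$ with $i\notin I(\sigma)$. The worker has type $a$ without being involved exactly when Nature draws $(a,\sigma)$ with $\sigma\in\Sigma_{i,a}$. For such a $\sigma$, let $\sigma^+$ be its extension by $i\mapsto a$. The assignment $\sigma^+$ can occur with any $\tau\ge a$, so

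$$\Pr[\text{the assignment is }\sigma^+]=\frac{\gamma_a\beta_a\,\beta(\sigma)}{D}=\delta\cdot\Pr[\text{Nature draws }(a,\sigma)]. \tag{3}$$

### 3.1 Is the quantum advice an equilibrium?

In the quantum strategy the testers measure $|C_3\rangle$ as above and every worker answers 0. This wins every question, as the quantum strategies of [7] do. The incentive calculation below is that of [7, Theorem 2]: a player should be involved with probability at least $1-v_0/v_1$.

**Theorem 1.** *This strategy is a quantum equilibrium of $G(k,m,h)$. In particular $QSW\ge v_0$.*

*Proof.* Consider a worker $i$ and a type $a$. Let $P_{\rm in}$ be the probability that the worker has type $a$ and is involved. Let $P_{\rm out}$ be the probability that the worker has type $a$ and is not involved. The map $\sigma\mapsto\sigma^+$ is injective, so summing (3) gives $P_{\rm in}\ge\delta P_{\rm out}$. Answering 0 on this type earns $v_0(P_{\rm in}+P_{\rm out})\ge v_1P_{\rm out}$, and answering 1 earns $v_1P_{\rm out}$.

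Now let one tester use arbitrary measurements. Let $b$ be the bit that completes the required parity, given the triangle question and the answers of the other two testers. By no-signalling, the distribution of $b$ does not depend on the deviation. Following the advice always produces $b$ and earns $\mathbb E\,v_b$.

The testers are involved with some probability $p\ge1-1/\rho$, independently of their question and their answers. Condition on that question and on the three answers. If the deviating tester answers $b$, they earn $v_b$. Otherwise they earn on average at most $(1-p)v_1\le v_0\le v_b$. So the deviation earns at most $\mathbb E\,v_b$. ∎

### 3.2 What is left with classical advice?

**Theorem 2.** *In every correlated equilibrium of $G(k,m,h)$, every worker answers 1 on every type. In particular $CSW\le v_1/D$.*

*Proof.* Suppose not. Let $a$ be the largest type on which some worker $i$ answers 0 with positive probability, and fix a profile $f$ in the support of the equilibrium. By the choice of $a$, every question whose assignment has a value above $a$ is lost. This stays true if $f_i(a)$ is changed.

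Let $g\le3/4$ be the probability that the testers' strategies in $f$ win the triangle game. When $j$ workers are involved, the condition on the testers is met with probability $\eta_j=1-p_j(1-g)$. Thus

$$\eta_j-\eta_{j+1}\ge\frac1{4k\rho}. \tag{4}$$

Let $\Sigma$ be the set of $\sigma\in\Sigma_{i,a}$ with $f_l(\sigma(l))=0$ for all $l\in I(\sigma)$. It contains the empty assignment. By (3), the contribution of type $a$ to the utility of worker $i$ is

$$\frac{v_1c_a}{D}\sum_{\sigma\in\Sigma}\beta(\sigma)\,\eta_{|\sigma|}\quad\text{for the answer 1,}\qquad \frac{v_0c_a}{D}\sum_{\sigma\in\Sigma}\beta(\sigma)\big(\eta_{|\sigma|}+\delta\,\eta_{|\sigma|+1}\big)\quad\text{for the answer 0.}$$

Since $v_1=v_0(1+\delta)$, the first quantity exceeds the second by

$$\frac{v_0\,\delta\,c_a}{D}\sum_{\sigma\in\Sigma}\beta(\sigma)\big(\eta_{|\sigma|}-\eta_{|\sigma|+1}\big)>0 .$$

This holds for every $f$ in the support. Worker $i$ therefore gains strictly by always answering 1 on type $a$, a contradiction.

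It follows that the players can win only when the assignment is empty, which has probability $\sum_\tau c_\tau/D=1/D$. ∎

## 4 Some versions of the cascade game

By Theorems 1 and 2, $QSW/CSW\ge D/\rho$. Keeping only the term $\tau=m$ in (2), we get

$$D\ \ge\ (1-h)^{m-1}\big(1+\delta+(m-1)h\delta\big)^k\ \ge\ (1-h)^{m-1}h^k\,(1+m\delta)^k. \tag{5}$$

### 4.1 Choosing the weights

**Theorem 3.** *Let $0<v_0<v_1$, $n\ge4$, $m\ge2$ and $k=n-3$. There is a game with $n$ players, one-bit answers and at most $m$ types per player for which*

$$\frac{QSW}{CSW}\ \ge\ \frac1\rho\,\max\left\{\frac{(m\rho-m+1)^k}{e\,(k+1)^{m-1}},\ \left(\frac{\rho-1}{e}\cdot\frac{km}{k+m}\right)^{k}\right\}.$$

*The bound is achieved by a quantum equilibrium that uses three qubits and always wins.*

*Proof.* For the first bound take $h=k/(k+1)$ in (5) and use $h^k\ge1/e$. For the second take $h=k/(k+m)$ and use $(1-h)^{m-1}\ge(1+k/m)^{-m}\ge e^{-k}$. ∎

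If $m\ge k^2$, then $\big(\frac{km}{k+m}\big)^k\ge k^k/e$. By Stirling's formula the ratio is then at least $n!\,(\rho-1)^n/n^{O(1)}$ for fixed $\rho$.

### 4.2 Comments on ties

In Theorem 1 the workers of type $m$ are indifferent between their two answers, but the separation does not depend on this tie. Multiply every $\beta_\tau$ by $1+\xi$, where $0<\xi<1/(4k\rho)$. The factor $\delta$ in (3) becomes $(1+\xi)\delta$, so every worker strictly prefers to follow the quantum advice. The proof of Theorem 2 still applies, because (4) gives $\eta_j-(1+\xi)\eta_{j+1}>0$. The constant $D$ only increases.

### 4.3 Comments on the winning sets

In [1] the winning set is required to be a function of the types. This can be arranged with $\lceil\log_2(2k+3)\rceil$ further players with binary types. The device refines the extra player suggested in [7, Sec. 4.4].

Let $V(s,t)$ be the probability that $s$ wins the cascade game, given the type vector $t$. Let $a$ be the largest type of a worker in $t$. Workers of smaller type are certainly involved, and the workers of type $a$ play symmetric roles. So $V(s,t)$ is either zero or determined by two data: how many workers of type $a$ answer 1, and whether the testers' parity is correct. For fixed $t$ it therefore has at most $2k+2$ nonzero values. They cut $(0,1]$ into at most $2k+3$ intervals, each open on the left and closed on the right.

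In the new game Nature draws $t$ as before, together with an independent uniform $\zeta\in(0,1]$. The answer $s$ wins if $V(s,t)\ge\zeta$. The new players receive the binary digits of the index of the interval containing $\zeta$, and their answers are ignored. The types now determine the winning set.

Under any classical or quantum strategy, the winning probability and the expected utilities of the original players are unchanged. The new players are advised to answer 1, which is always optimal for them. Hence Theorems 1 and 2 remain true.

## 5 Limits of the quantum vs correlation separation

The results of this section hold in a wider setting. Consider any game with finite type sets, a prior $w$ on type vectors, one-bit answers, and utilities satisfying

$$v_0V(s,t)\le u_i(s|t)\le v_1V(s,t)\qquad\text{for all } i,s,t, \tag{6}$$

for some function $V\ge0$. The games of Section 2 are covered by taking $V(s,t)$ to be the probability that $s$ wins given $t$. Also covered is every binary-answer game whose utilities are nonnegative and, at each outcome, within a factor $\rho$ of one another.

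Define

$$W(f)=\sum_tw(t)\,V(f(t),t),\qquad \omega^*=\sum_tw(t)\max_sV(s,t),$$

and let $\omega$ be the largest expected value of $W$ in a correlated equilibrium. Then

$$CSW\ge v_0\,\omega,\qquad QSW\le v_1\,\omega^*, \tag{7}$$

so it suffices to bound $\omega^*$ in terms of $\omega$.

### 5.1 The dual certificate

For a vector $z\in\mathbb R^{F_i}$, let $|z|$ be the sum of its entries. Its *table* $[z]$ has one row for each type $a\in T_i$, with entries $[z](a,b)=\sum_{f:f(a)=b}z(f)$ for $b\in\{0,1\}$. For arbitrary real tables $Y_1,\dots,Y_n$ of these shapes, put

$$W(Y_1,\dots,Y_n)=\sum_{t,s}w(t)\,V(s,t)\prod_iY_i(t_i,s_i).$$

Define $U_i$ in the same way, with $u_i$ in place of $V$. A vector used as an argument stands for its table. These multilinear functions extend $W(f)$ and $U_i(f)$.

On nonnegative tables, $W$ is nondecreasing in every entry and $v_0W\le U_i\le v_1W$. If all entries of all the tables are at least 1, then $W\ge\omega^*$.

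The number $\omega$ is the value of a linear program with constraints (1), which is feasible and bounded. By duality there are numbers $\lambda_i(f_i,g)\ge0$ such that, for every profile $f$,

$$W(f)\le\omega+\sum_i\sum_{g\in F_i}\lambda_i(f_i,g)\big(U_i(g,f_{-i})-U_i(f)\big).$$

Read $\lambda_i$ as the jump rates of a continuous-time Markov chain on $F_i$. Its generator acts on the standard basis by $L_ie_f=\sum_g\lambda_i(f,g)(e_g-e_f)$. Multiplying the last inequality by $\prod_iz_i(f_i)$ and summing over $f$ gives, for all nonnegative vectors $z_1,\dots,z_n$,

$$W(z)\le\omega\prod_i|z_i|+\sum_iU_i(L_iz_i,z_{-i}). \tag{8}$$

Choose a stationary distribution $x_i$, so that $L_ix_i=0$. For each type $a$, choose an answer $\ell_i(a)$ with $[x_i](a,\ell_i(a))\le1/2$. We use the following tables.

- $E_{i,a}$ has a 1 in position $(a,\ell_i(a))$ and zeros elsewhere. We put $E_i=\sum_aE_{i,a}$.
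- $X_{i,a}$ agrees with $[x_i]$ in row $a$ and is zero elsewhere. We put $X_i=\sum_aX_{i,a}=[x_i]$.

By the choice of $\ell_i$,

$$\text{both entries in row } a \text{ of } E_{i,a}+2X_{i,a} \text{ are at least } 1. \tag{9}$$

Every row of $[L_iz]$ has two entries with sum zero. The same is true of row $a$ of $X_{i,a}-E_{i,a}$, and that row is nonzero. So there are unique linear forms $J_{i,a}$, which we call *fluxes*, with

$$[L_iz]=\sum_aJ_{i,a}(z)\,(X_{i,a}-E_{i,a}). \tag{10}$$

All fluxes of $x_i$ vanish. Finally, define

$$\Delta_i(z)=\sum_aJ_{i,a}(z_i)\,\Big(\rho\,W(X_{i,a},z_{-i})-W(E_{i,a},z_{-i})\Big).$$

**Lemma 4.** *Let $z_1,\dots,z_n$ be nonnegative vectors with nonnegative fluxes. If $\Delta_i(z)\le0$ for all $i$, then $W(z)\le\omega\prod_i|z_i|$.*

*Proof.* By (10) and $v_0W\le U_i\le v_1W$, we have $U_i(L_iz_i,z_{-i})\le v_0\Delta_i(z)\le0$. Now apply (8). ∎

Call a probability vector on $F_i$ *frozen on* $A\subseteq T_i$ if it is supported on functions that agree with $\ell_i$ on $A$.

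**Lemma 5.** *A probability vector frozen on $A$ has $J_{i,a}\ge0$ for all $a\in A$. For every $A$, there is such a vector $\pi_i^A$ that also has $J_{i,a}=0$ for all $a\notin A$.*

*Proof.* Let $\pi$ be frozen on $A$ and let $a\in A$. No function with $f(a)\ne\ell_i(a)$ carries mass, so $L_i\pi$ is nonnegative on all such functions. The entry $(a,1-\ell_i(a))$ of (10) then gives $J_{i,a}(\pi)\ge0$.

For the second claim, consider the following chain on the functions that agree with $\ell_i$ on $A$. For each $g\in F_i$, it jumps from $f$ at rate $\lambda_i(f,g)$ to the function equal to $\ell_i$ on $A$ and to $g$ elsewhere. Let $L'$ be its generator and $\pi_i^A$ a stationary distribution. The modification does not change any answer outside $A$. So for $a\notin A$, row $a$ of $[L_i\pi_i^A]$ equals row $a$ of $[L'\pi_i^A]$, which is zero. ∎

### 5.2 Any number of types

**Theorem 6.** *Every $n$-player game with one-bit answers that satisfies (6) has $\omega^*\le5\,n!\,(\rho+1)^n\,\omega$. Hence*

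$$QSW\le5\rho\;n!\,(\rho+1)^n\;CSW .$$

*Proof.* Consider the polynomial $Q(u)=W(E_1+uX_1,\dots,E_n+uX_n)$. By (9), $Q(2)\ge\omega^*$. We claim that

$$(\rho+2)\,Q(u)\le2\omega\,(u+1)^n+\rho\,Q(u+2)\qquad\text{for all } u\ge0. \tag{11}$$

Fix $u$. For a family $A=(A_1,\dots,A_n)$ of sets $A_i\subseteq T_i$, put $z_i=ux_i+\pi_i^{A_i}$ and

$$\underline Z_i=uX_i+\sum_{a\in A_i}E_{i,a},\qquad \overline Z_i=uX_i+E_i+2\sum_{a\notin A_i}X_{i,a}.$$

Then $\underline Z_i\le[z_i]\le\overline Z_i$ entrywise. Indeed, the three tables agree in the rows of $A_i$, and in the other rows the upper bound follows from (9).

Choose $A$ to maximise the potential

$$\Phi(A)=2W(\underline Z)+\rho\,W(\overline Z).$$

Removing a type $a$ from $A_i$ subtracts $E_{i,a}$ from $\underline Z_i$ and adds $2X_{i,a}$ to $\overline Z_i$. This cannot increase $\Phi$. Together with monotonicity, this gives for every $a\in A_i$

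$$\rho\,W(X_{i,a},z_{-i})\le\rho\,W(X_{i,a},\overline Z_{-i})\le W(E_{i,a},\underline Z_{-i})\le W(E_{i,a},z_{-i}).$$

By Lemma 5 the fluxes of $z_i$ are nonnegative on $A_i$ and zero elsewhere, so $\Delta_i(z)\le0$. Lemma 4 now gives $W(\underline Z)\le W(z)\le\omega(u+1)^n$. Monotonicity gives $W(\overline Z)\le Q(u+2)$. On the other hand, $\Phi(A)\ge\Phi(T_1,\dots,T_n)=(\rho+2)Q(u)$. This proves (11).

Put $q=\rho/(\rho+2)$ and apply (11) at $u=2,4,6,\dots$. Since $Q$ is a polynomial, $q^jQ(2j+2)\to0$, and we obtain

$$Q(2)\le\omega\sum_{j\ge0}(1-q)\,q^j\,(2j+3)^n=\omega\;\mathbb E\,(2N+3)^n,$$

where $N$ is the geometric variable on $\{0,1,\dots\}$ with $\Pr[N\ge j]=q^j$.

Put $\theta=\rho+1\ge2$. Then $\ln\frac1q=\ln\frac{\theta+1}{\theta-1}\ge\frac2\theta$, so $\Pr[2N\ge y]\le e^{-y/\theta}$ for all $y\ge0$. Thus $2N$ is stochastically dominated by an exponential variable of mean $\theta$, whose $j$-th moment is $j!\,\theta^j$. Therefore

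$$\mathbb E\,(2N+3)^n\le\sum_{j=0}^n\binom nj3^j\,(n-j)!\,\theta^{n-j}\le n!\,\theta^n e^{3/\theta}\le5\,n!\,\theta^n .$$

The bound on the welfare follows from (7). ∎

### 5.3 A bounded number of types

With few types we do better by unfreezing them one at a time. The next lemma keeps the fluxes of the unfrozen types equal and maximal, much as least angle regression [5] does with correlations. It concerns a single player, whose index we omit.

**Lemma 7.** *If the player has $m$ types, they can be numbered $1,\dots,m$ so that there are probability vectors $y^1,\dots,y^m$ and numbers $\kappa_1,\dots,\kappa_m\ge0$ with the following properties:*

- *$y^j$ is frozen on $\{j,\dots,m\}$;*
- *$J_a(y^j)=\kappa_j$ for $a\le j$, and $0\le J_a(y^j)\le\kappa_j$ for $a>j$.*

*Proof.* Let $y^1$ be the point mass at $\ell$. Its fluxes are nonnegative by Lemma 5. Give the number 1 to a type of largest flux.

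Suppose that $y^j$ has been constructed, with $j<m$, and let $A$ be the set of types not yet numbered. For $0\le\alpha\le1$, the vector $y(\alpha)=(1-\alpha)y^j+\alpha\pi^A$ is frozen on $A$. Its fluxes are nonnegative on $A$ and equal to $(1-\alpha)\kappa_j$ outside $A$. The continuous function

$$\alpha\mapsto\max_{a\in A}J_a(y(\alpha))-(1-\alpha)\kappa_j$$

is at most 0 at $\alpha=0$ and at least 0 at $\alpha=1$, so it has a zero $\alpha$. Put $y^{j+1}=y(\alpha)$ and $\kappa_{j+1}=(1-\alpha)\kappa_j$, and give the number $j+1$ to a type of $A$ attaining the maximum. ∎

**Theorem 8.** *Every $n$-player game with one-bit answers and at most $m$ types per player that satisfies (6) has $\omega^*\le(m\rho+2m)^n\,\omega$. Hence*

$$QSW\le\rho\,(m\rho+2m)^n\;CSW .$$

*Proof.* Let $m_i\le m$ be the number of types of player $i$. Take the vectors of Lemma 7 and put $y_i^{m_i+1}=0$. Let $d_1=2$ and $d_j=(j-1)(\rho+2)$ for $j\ge2$. We say that player $i$ is at *stage* $j\in\{1,\dots,m_i+1\}$ when

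$$z_i=y_i^j+d_jx_i .$$

At every stage $z_i$ is nonnegative, has nonnegative fluxes, and satisfies $|z_i|\le m(\rho+2)$.

Start with all players at stage 1. Then $[z_i]=E_i+2X_i$, so $W(z)\ge\omega^*$ by (9). As long as some player has $\Delta_i(z)>0$, advance that player by one stage. All fluxes vanish at the last stage, so the process stops, and then $\Delta_i(z)\le0$ for every $i$. Lemma 4 gives $W(z)\le\omega\,(m\rho+2m)^n$ at that point. It remains to show that no step decreases $W(z)$.

Suppose player $i$ advances from stage $j$. We omit the index $i$ and the fixed arguments $z_{-i}$. By Lemma 7 and $\Delta_i(z)>0$,

$$\kappa_j\sum_{a\le j}W(E_a)\le\sum_aJ_a(y^j)\,W(E_a)<\rho\sum_aJ_a(y^j)\,W(X_a)\le\rho\,\kappa_jW(X).$$

Hence $\kappa_j>0$ and $\sum_{a\le j}W(E_a)<\rho\,W(X)$. We also have, entrywise,

$$[y^j]\le[y^{j+1}]+\sum_{a\le j}E_a+2\sum_{a<j}X_a .$$

Indeed, both vectors are frozen in the rows $a>j$, row $j$ of $[y^j]$ is that of $E_j$, and (9) covers the rows $a<j$.

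So $W(y^j)-W(y^{j+1})$ is at most $\rho\,W(X)$ when $j=1$, and at most $(\rho+2)W(X)$ when $j\ge2$. In both cases the bound equals $(d_{j+1}-d_j)W(X)$, which is what the step adds through the coefficient of $x_i$. Thus $W(z)$ does not decrease. The bound on the welfare follows from (7). ∎

### 5.4 The optimal number of players

Let $N_m(\epsilon)$ be the least number of players in a game of Section 2 with at most $m$ types per player and $CSW/QSW\le\epsilon$. Let $N(\epsilon)$ be the same quantity with no bound on the number of types.

**Theorem 9.** *Fix $0<v_0<v_1$. For $n\ge4$ and $m\ge2$ we have $R(n,m)^{1/n}=\Theta(\min\{n,m\})$, with constants depending only on $\rho$. As $\epsilon\to0$,*

$$N(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)},$$

*and, for every fixed $m\ge2$,*

$$\frac{\ln(1/\epsilon)}{\ln(m\rho+2m)}-O(1)\ \le\ N_m(\epsilon)\ \le\ \frac{\ln(1/\epsilon)}{\ln(m\rho-m+1)}+O\big(\ln\ln(1/\epsilon)\big).$$

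*Proof.* Put $r=\min\{n,m\}$ and $k=n-3$. Theorems 6 and 8 give $R(n,m)\le5\rho\,((\rho+2)r)^n$. Since $km/(k+m)\ge r/8$, Theorem 3 gives

$$R(n,m)\ge\frac1\rho\left(\frac{(\rho-1)\,r}{8e}\right)^{n-3}.$$

As $r^{3/n}\le n^{3/n}$ is bounded, the first claim follows.

By Theorem 6, every $n$-player game has $\ln(QSW/CSW)\le n\ln n+O(n)$. Theorem 3 with $m=n$ gives a game with $\ln(QSW/CSW)\ge n\ln n-O(n)$. Inverting these estimates yields $N(\epsilon)$. In the same way, Theorem 8 and the first bound of Theorem 3 yield the bounds on $N_m(\epsilon)$. ∎

By Section 4.3, the estimates for $N(\epsilon)$ and $N_m(\epsilon)$ also hold when the types must determine the winning set.

They also hold for the other usual notions of advice. The proof of Theorem 2 uses only that the behaviour is a mixture of pure profiles and that a worker may decide always to answer 1 on a given type. It therefore applies to the larger classical class of [1], in which a mediator implements a local correlation. The bound $v_1\omega^*$ in (7) holds for every behaviour. So $QSW$ may be replaced by the best welfare of a belief-invariant equilibrium, or of a communication equilibrium.

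## 6 Conclusion

For one-bit answers and fixed utilities $0<v_0<v_1$, the logarithmic number of players in [7] has the optimal order when the number of types is bounded. With unrestricted types it can be reduced by a factor of order $\ln\ln\frac1\epsilon$, and by no more. The optimal order needs only one three-qubit graph state, whose role is to make cooperation stable.

The exact exponential factor remains open. For unrestricted types, $R(n,m)/n!$ lies between $(\rho-1)^n$ and $(\rho+1)^n$ up to polynomial factors. Our upper bounds also use classical advice in an essential way, and they do not cover Nash equilibria without advice. Finally, the decomposition (10) depends on each type having only two answers. It would be interesting to know whether a bound independent of the number of types holds with three.
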